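# Exact solution of smooth strongly convex programs with linear constraints from polynomially many equality constrained problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize $\varphi(Ex)+c^Tx$ over a polyhedron with arbitrary real data, where $\varphi$ is strongly convex, has a Lipschitz gradient, and has condition number at most a known $\kappa$. We may evaluate $\nabla\varphi$, and we may solve exactly the problem obtained by holding some inequalities as equations and discarding the others. We give a deterministic algorithm that finds an exact optimum solution, when one exists, from a number of such problems polynomial in the dimensions and $\log\log\kappa$. The remaining work is polynomial in the dimensions and $\log\kappa$, in real arithmetic with unit cost logarithms and exponentials. No near optimum starting point, nondegeneracy, or bound on the size of the data is needed. The result also holds for the corresponding strongly monotone variational inequalities.

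**Key Words:** Convex programming, exact optimum solution, active set identification, equality constrained problem.

## 1 Introduction

Mizuno and Murty [13] showed that a convex quadratic program with $m$ inequalities can be finished exactly by solving about $m$ equality constrained problems. They start from a feasible solution whose value is within $2^{-2L}$ of the optimum, where $L$ is the size of the data. Their argument rests on a gap: the minimum over a face either equals the optimum value or exceeds it by at least $2^{-2L}$. With real data, or with a general nonlinear objective function, the gap can be arbitrarily small. We ask whether polynomially many equality constrained problems still suffice.

Many methods of nonlinear programming identify the active constraints after finitely many steps [2, 15]. The known bounds on the number of steps depend on quantities such as the smallest positive multiplier [14]. Gärtner's randomized framework [7] avoids such quantities, but its bound is of order $e^{O(\sqrt m)}$. In the combinatorial abstraction by acyclic unique sink orientations, no polynomial bound is possible [19]. Strongly polynomial algorithms are known for quadratic programs whose matrices have small entries [3, 8], and for separable convex flow problems with suitable oracles [18]. The last of these, due to Végh, is the closest in spirit to our result.

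In 2026 OpenAI gave a strongly polynomial algorithm for linear programming (LP) [16], which Li, Tang and Fang improved [11]. Following Soleymani and Farina [17], OpenAI also gave a polynomial algorithm for approximate fixed points in the maximum norm; see [4]. We use both as subroutines. We also borrow the plan of the LP algorithm, as described in [11]: search over diagonal scalings, show by counting polynomials that few magnitudes are independent, and compress those magnitudes as Frank and Tardos do [5]. In LP the magnitudes are subdeterminants of the input. A nonlinear function given by an oracle has no such finite description.

In this note we show that polynomially many equality constrained problems suffice for objectives $\varphi(Ex)+c^Tx$ with $\varphi$ smooth and strongly convex, a form studied by Luo and Tseng [12]. This covers all smooth strongly convex objectives and all convex quadratic ones, and it allows explicit polyhedral terms such as $\ell_1$ penalties. The number of problems depends on the condition number $\kappa$ only through $\log\log\kappa$. It does not depend on the entries of $E$, $c$ or the constraints.

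The proof rests on two observations. First, each scaling of the constraints selects an equality constrained problem, and solving it yields either the optimum or a better scaling. Second, the resulting scale factors are, up to bounded errors, values of rational functions at a single *unknown* point. That point consists of the data, an optimum solution, and the gradient there. The counting argument applies to it even though the algorithm cannot see it.

The result is theoretical. The polynomials have high degree, and we make no claim about bit complexity.

## 2 The algorithm

Our problem is

$$\begin{array}{lll} P & \text{Minimize} & f(x)=\varphi(Ex)+c^Tx\\ & \text{subject to} & a_i^Tx=b_i,\ i\in I,\\ && a_i^Tx\ge b_i,\ i\in J,\end{array}$$

where $x\in\mathbb R^n$, $E$ is of order $p\times n$ with $p\ge1$, and $\#J=m$. Put $d=m+n+p+\#I$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm. Logarithms are to base 2. We assume that $P$ has an optimum solution, and that $f$ has been scaled so that $G=\nabla\varphi$ satisfies

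$$(G(z)-G(z'))^T(z-z')\ge\|z-z'\|^2,\qquad \|G(z)-G(z')\|\le\kappa\|z-z'\| \tag{1}$$

for all $z,z'\in\mathbb R^p$, with $\kappa\ge1$ known.

For $N\subseteq J$, the *subproblem* of $N$ is

$$\bar P(N)\qquad \text{Minimize } f(x)\quad\text{subject to } a_i^Tx=b_i,\ i\in I\cup N.$$

The algorithm may evaluate $G$, and it may ask for a primal optimum solution of any subproblem that has one. An *operation* is an arithmetic operation, a comparison, or an evaluation of $\log t$ or $2^t$, on real numbers. We use the ellipsoid method [9] and the following deterministic algorithms.

- **(T1)** An LP with real data can be solved in a number of operations polynomial in its dimensions ([16]; [11, Theorem 1]).
- **(T2)** If $F:[0,1]^m\to[0,1]^m$ satisfies $|F(y)-F(y')|\le|y-y'|$, a point with $|F(y)-y|\le\epsilon$ can be found with a number of evaluations of $F$ and operations polynomial in $m$ and $\log(1/\epsilon)$ [4]. The version for contractions gives this when applied to $(1-\epsilon/2)F$.
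- **(T3)** For rational $\alpha\in\mathbb Q^K$ and $0<\epsilon<1$, one can find in polynomial time an integer $1\le q\le2^{K^2}\epsilon^{-K}$ and a vector $v\in\mathbb Z^K$ with $|q\alpha-v|\le\epsilon$ [10].

We begin with two reductions, each requiring at most $m$ LPs. First, find the inequalities that hold as equations on the whole feasible set. Use them and the constraints in $I$ to eliminate variables. This translates the argument of $\varphi$ and preserves (1). Write the remaining constraints as $t(x)=Ax-b\ge0$. Some point satisfies all of them strictly. A point $x$ is optimum exactly when there is an $s$ with

$$A^Ts=c+E^TG(Ex),\qquad s\ge0,\qquad t(x)\ge0,\qquad s^Tt(x)=0. \tag{2}$$

Second, among the vectors $v$ with $Av\ge0$, $Ev=0$, $c^Tv\le0$, find one for which $Av$ has the largest support. Delete the constraints in that support. Since $s^TAv=c^Tv\le0$, every $s$ in (2) vanishes on them. So the smaller problem has an optimum solution, and any such solution becomes optimum for $P$ on adding a large multiple of $v$. By the choice of $v$, the smaller problem has the property

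$$Av'\ge0,\quad Ev'=0,\quad c^Tv'\le0\quad\Longrightarrow\quad Av'=0. \tag{3}$$

Its subproblems are subproblems of $P$, so we keep the same notation for it. If no inequality remains, one subproblem finishes the work. Assume therefore that $J=\{1,\dots,m\}$ with $m\ge1$.

Fix a solution $(x^*,s^*)$ of (2), unknown to the algorithm, and put

$$z^*=Ex^*,\quad \gamma^*=G(z^*),\quad g^*=c+E^T\gamma^*,\quad \mu=3\kappa\sqrt p,\quad \Gamma=\kappa\mu m2^n.$$

We shall twice use the following implication:

$$|u|,|w|\le\omega,\quad (G(z)-\gamma^*+u)^T(z-z^*+w)\le p\omega^2\quad\Longrightarrow\quad\|z-z^*\|\le\mu\omega. \tag{4}$$

To prove it, let $e=\|z-z^*\|$ and $D=\sqrt p\,\omega$. Expanding and using (1) gives $e^2\le(\kappa+1)eD+2D^2$. Hence $e\le(\kappa+2)D\le\mu\omega$.

### Procedure for Estimating and Reducing the Error

For $z\in\mathbb R^p$, let $\rho(z)$ be the least $\rho$ for which there are $x,s,\gamma$ with

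$$\begin{gathered} t(x)\ge0,\quad s\ge0,\quad A^Ts=c+E^T\gamma,\quad |Ex-z|\le\rho,\quad|\gamma-G(z)|\le\rho,\\ s^Tt(x)\le(\gamma-G(z))^T(Ex-z).\end{gathered}\tag{5}$$

This is an LP, because the equation for $A^Ts$ turns the last constraint into
$$c^Tx-b^Ts+\gamma^Tz+G(z)^T(Ex-z)\le0.$$
Related LP estimates of the error appear in [15].

By (1), the point $(x^*,s^*,\gamma^*)$ satisfies (5) with $\rho=\kappa\|z-z^*\|$. Conversely, every solution of (5) has
$$(\gamma-\gamma^*)^T(Ex-z^*)=(s-s^*)^T(t(x)-t(x^*))\le s^Tt(x)\le p\rho^2 .$$
So (4) applies with $u=\gamma-G(z)$ and $w=Ex-z$. When $\rho=0$, (5) implies (2). This proves our first result.

**Proposition 1** *We have $\rho(z)\le\kappa\|z-z^*\|$ and $\|z-z^*\|\le\mu\rho(z)$. If $\rho(z)=0$, solving (5) gives an optimum solution of $P$.*

Now let $\rho(z^0)>0$ and $0<\eta\le1/2$. The ball $B$ with center $z^0$ and radius $r=\mu\rho(z^0)$ contains $z^*$. For $z\in B$, let $(s,\gamma)$ solve the LP
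$$\text{Maximize } b^Ts-\gamma^Tz\quad\text{subject to } A^Ts=c+E^T\gamma,\ \ s\ge0,\ \ |\gamma-G(z^0)|\le\kappa r .$$
The pair $(s^*,\gamma^*)$ is feasible. Every feasible pair satisfies $b^Ts-\gamma^Tz^*\le c^Tx^*$, with equality for $(s^*,\gamma^*)$. So the LP is bounded. Comparing the two pairs at $z$ and at $z^*$ gives $(\gamma^*-\gamma)^T(z-z^*)\ge0$. Therefore $\tau=G(z)-\gamma$ satisfies
$$\tau^T(z-z^*)\ge\|z-z^*\|^2,\qquad\|\tau\|\le\mu r.$$

Run the ellipsoid method from $B$. At a center outside $B$, separate it from $B$. At a center $z\in B$, keep the half-space $\{z':\tau^T(z'-z)\le0\}$, or stop if $\tau=0$, since then $z=z^*$.

Put $\epsilon=\eta\rho(z^0)/(\kappa\mu)$. As long as every center in $B$ is farther than $\epsilon$ from $z^*$, the cuts keep all points of $B$ within $\epsilon^2/(\mu r)$ of $z^*$. Those points include a ball of half that radius. By the volume bound, some center in $B$ comes within $\epsilon$ of $z^*$ in $O(p^2\log(\kappa p/\eta))$ steps. Return the center in $B$ with the least value of $\rho$. By Proposition 1 its error is at most $\mu\kappa\epsilon$.

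**Proposition 2** *From $z^0$ we can find $\tilde z$ with $\|\tilde z-z^*\|\le\eta\rho(z^0)$, using $O(p^2\log(\kappa p/\eta))$ ellipsoid steps, LPs and evaluations of $G$.*

### Procedure for Probing a Scaling of the Constraints

We first relate the error of a subproblem to linear data. Call $N\subseteq J$ *admissible* if the equations

$$A_Nx=b_N,\qquad A_N^Ts=c+E^T\gamma \tag{6}$$

have a solution $(x,s,\gamma)$, with no sign restrictions. In that case define

$$\Delta(N)=\min\{\max(|Ex-z^*|,\,|\gamma-\gamma^*|):(x,s,\gamma)\text{ satisfies (6)}\}. \tag{7}$$

Take a minimizer $(x,s,\gamma)$ of (7), and let $V=E(\ker A_N)$. On $\ker A_N$ we have $c^Tv=-\gamma^TEv$. So a feasible point $x_N$ of $\bar P(N)$ is optimum exactly when $G(Ex_N)-\gamma$ is orthogonal to $V$. By (1), exactly one point $z_N\in Ex+V$ has $G(z_N)-\gamma$ orthogonal to $V$. Thus $\bar P(N)$ has optimum solutions, and all of them have $Ex_N=z_N$.

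Such a solution, its multipliers, and $G(z_N)$ satisfy (6). Hence $\Delta(N)\le\kappa\|z_N-z^*\|$. Also $(G(z_N)-\gamma)^T(z_N-Ex)=0$, so (4) gives $\|z_N-z^*\|\le\mu\Delta(N)$. Combine these bounds with Proposition 1.

**Proposition 3** *If $N$ is admissible, then $\bar P(N)$ has an optimum solution, and*
$$\Delta(N)/(\kappa\mu)\le\rho(z_N)\le\kappa\mu\,\Delta(N).$$

A *scaling* is a vector $y\in\mathbb R^m$. It selects a set $N(y)$ as follows. Form the matrix whose rows are the vectors $\hat a_i=2^{-y_i}a_i$ and the rows of $E$. Apply Gaussian elimination with partial pivoting, skipping columns that have no pivot. The original rows chosen as pivot rows form a basis of the row space. All elimination multipliers are at most 1 in absolute value. By back substitution, every row is therefore a combination of the basic rows with coefficients at most $2^n$ in absolute value. Let $N(y)$ be the set of $i$ for which $\hat a_i$ is basic.

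Write $N=N(y)$, and let $\beta$ be the largest of the numbers $2^{-y_i}t_i(x^*)$ and $2^{y_i}s_i^*$. Choose $v$ orthogonal to the basic rows of $E$, with $\hat a_i^Tv=2^{-y_i}t_i(x^*)$ for $i\in N$. Then
$$A_N(x^*-v)=b_N,\qquad |Ev|\le m2^n\beta.$$
Expanding $g^*=\sum_i2^{y_i}s_i^*\hat a_i$ in the basic rows gives $g^*=A_N^Ts+E^Tw$ with $|w|\le m2^n\beta$. So $(x^*-v,\,s,\,\gamma^*-w)$ satisfies (6). Hence $N(y)$ is admissible and

$$\Delta(N(y))\le m2^n\beta. \tag{8}$$

We compare $y$ with a curve of scalings, a variant of the max central path of [1]. For $\delta>0$ put

$$\begin{gathered}S(\delta)=\{x:\ t(x)\ge0,\ \ |Ex-z^*|\le\delta,\ \ g^{*T}(x-x^*)\le\delta^2\},\\ U_i(\delta)=\max_{x\in S(\delta)}t_i(x),\qquad Y_i(\delta)=\log\big(U_i(\delta)/\delta\big).\end{gathered}\tag{9}$$

Strict feasibility and (3) give $0<U_i(\delta)<\infty$. If $x\in S(\delta)$ and $0<\lambda\le1$, then $x^*+\lambda^2(x-x^*)\in S(\lambda\delta)$. So $\lambda^2U_i(\delta)\le U_i(\lambda\delta)\le U_i(\delta)$, which means that

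$$|Y(\delta)-Y(\delta')|\le|\log(\delta/\delta')|. \tag{10}$$

Since $x^*\in S(\delta)$, we have $t_i(x^*)\le\delta2^{Y_i(\delta)}$. On $S(\delta)$ we have $s_i^*t_i(x)\le s^{*T}t(x)=g^{*T}(x-x^*)\le\delta^2$, so $s_i^*\le\delta2^{-Y_i(\delta)}$. Now (8) and Proposition 3 give

$$\rho(z_{N(y)})\le\Gamma\,\delta\,2^{|y-Y(\delta)|}\qquad\text{for all } y\in\mathbb R^m\text{ and all }\delta>0. \tag{11}$$

The curve can be located approximately. Suppose that $\|\tilde z-z^*\|\le\delta/(3\mu)$. Put
$$\tilde g=c+E^TG(\tilde z),\qquad X=\{x:t(x)\ge0,\ |Ex-\tilde z|\le\delta\}.$$
Then $x^*\in X$. Every $x\in X$ satisfies $g^{*T}(x-x^*)\ge0$ and
$$|(\tilde g-g^*)^T(x-x^*)|\le\frac{\kappa\delta}{3\mu}\cdot2\sqrt p\,\delta\le\delta^2/4 .$$
So $\tilde v=\min_{x\in X}\tilde g^Tx$ lies between $\tilde g^Tx^*-\delta^2/4$ and $\tilde g^Tx^*$. It follows that
$$S(\delta/2)\subseteq\{x\in X:\tilde g^Tx\le\tilde v+\delta^2\}\subseteq S(2\delta).$$
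Maximizing $t_i$ over the middle set determines $U_i(\delta)$ within a factor 4. Thus $m+1$ LPs give a vector within distance 2 of $Y(\delta)$.

A *probe* at $y$ consists of the following steps.

1. Find $N=N(y)$, solve $\bar P(N)$, and compute $\rho(z_N)$. If it is zero, terminate the whole algorithm with the optimum solution from Proposition 1.
2. Put $\delta=2^{-10}\rho(z_N)/\Gamma$, and call this the *level* of the probe. Starting from $z_N$, use Proposition 2 to find $\tilde z$ with $\|\tilde z-z^*\|\le\delta/(3\mu)$.
3. Compute $y^+$ with $|y^+-Y(\delta)|\le2$, and return it as the *answer*.

A probe uses one subproblem and $O(p^2(n+\log(d\kappa))+m)$ ellipsoid steps, LPs and evaluations of $G$.

Let $0<\delta'\le\delta$ and $|h-Y(\delta')|\le3$. Applying (11) at $\delta'$ gives $|y-Y(\delta')|\ge10+\log(\delta/\delta')$, so $|y-h|\ge7+\log(\delta/\delta')$. On the other hand, (10) gives $|y^+-h|\le5+\log(\delta/\delta')$.

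**Proposition 4** *Suppose that a probe at $y$ has level $\delta$ and answer $y^+$. If $|h-Y(\delta')|\le3$ for some $0<\delta'\le\delta$, then*
$$|y^+-h|\le|y-h|-2. \tag{12}$$

Next we show that the answers contain few independent magnitudes. Put $C=12+2\log\Gamma$. By Proposition 3 and (10),

$$|y^+-Y(\Delta(N))|\le C. \tag{13}$$

Let $\xi$ be the list of the $O(d^2)$ entries of $A,b,c,E,x^*,\gamma^*$. By the *weight* of a polynomial we mean the sum of the absolute values of its coefficients. By Cramer's rule, a finite optimum value of an LP is, up to sign, a ratio of two subdeterminants of its constraint matrix bordered by its right hand side and objective.

Apply this first to (7). It gives $\Delta(N)$ as a ratio of the values at $\xi$ of two integer polynomials of degree $O(d)$ and weight $2^{O(d\log d)}$. Apply it then to (9), substitute $\delta=\Delta(N)$, and clear denominators. We obtain

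$$2^{Y_i(\Delta(N))}=\Phi(\xi)/\Psi(\xi),\qquad\Psi(\xi)\ne0, \tag{14}$$

where $\Phi$ and $\Psi$ are integer polynomials of degree $O(d^2)$ and weight $2^{O(d^2\log d)}$. They depend on $N$ and $i$, but the point $\xi$ is the same for every probe.

Take $k$ numbers $r_j=\Phi_j(\xi)/\Psi_j(\xi)$ of the form (14). For each $T\subseteq\{1,\dots,k\}$ form the polynomial $\prod_{j\in T}\Phi_j\prod_{j\notin T}\Psi_j$. For each family of subsets $T$, add up the corresponding polynomials. There are $2^{2^k}$ families. Each sum has degree $O(kd^2)$ and weight $2^{O(kd^2\log d)}$, so the logarithm of the number of possible sums is $(kd)^{O(d^2)}$. Fix $k=O(d^2\log d)$ so large that $2^k$ exceeds this bound. Then two different families have the same sum.

Subtract these sums, evaluate at $\xi$, and divide by $\prod_j\Psi_j(\xi)$. This gives
$$\sum_T\pm\prod_{j\in T}r_j=0,$$
where $T$ runs over a nonempty family of distinct sets. All the products are positive. So there are at least two of them, and the largest is at most $2^k$ times the second largest. Take logarithms and use (13).

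**Proposition 5** *Let each of $\tau_1,\dots,\tau_k$ be a coordinate of the answer to some probe. Then $|\sum_j\epsilon_j\tau_j|\le k(C+1)$ for some nonzero $\epsilon\in\{-1,0,1\}^k$.*

### Procedure for Searching over the Scalings

This procedure is given a vector $\theta\in\mathbb R^K$ with $\theta_1=1$ and a positive integer $R$. Put
$$\Lambda=\{w^T\theta:\ w\in\mathbb Z^K,\ \|w\|_1\le R\}.$$
It proposes scalings $y$ and receives answers $y^+$. Its purpose is to make (12) fail at least once for every $h\in\Lambda^m$. The entries of $\theta$ can be arbitrarily large, so we first compress them by the decomposition of Frank and Tardos [5].

Let $M=6mR+2$ and $q_0=2^{K^2}(2M)^K$. Start with the residual $\theta'=\theta$. Approximate $\theta'/|\theta'|$ by a rational vector within $1/(2Mq_0)$, using bisection, and apply (T3) with $\epsilon=1/(2M)$. This gives $q\le q_0$ and an integer vector $v$ within $1/M$ of $q\theta'/|\theta'|$. Coordinates equal to $0$ or $\pm q$ are matched exactly, and $|v|=q$. With $\lambda=|\theta'|/q$, the new residual $\theta'-\lambda v$ has smaller support and norm at most $\lambda/M$. After $\ell\le K$ steps we have
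$$\theta=\sum_{j=1}^{\ell}\lambda_jv^j,\qquad\lambda_j>0,\qquad1\le|v^j|\le q_0,\qquad\lambda_{j+1}|v^{j+1}|\le\lambda_j/M .$$

Define integers $\bar\lambda_\ell=1$ and $\bar\lambda_j=M\bar\lambda_{j+1}|v^{j+1}|$, and the set
$$\mathcal D=\{u\in\mathbb Z^\ell:\ |u_j|\le3R|v^j|\text{ for all }j\}.$$
They have the following *sign property*. If $u$ is a sum of at most $2m$ members of $\mathcal D$, then $\lambda^Tu$ and $\bar\lambda^Tu$ both have the sign of the first nonzero entry of $u$. Indeed, the terms after position $j$ contribute at most $6mR\lambda_j/(M-1)<\lambda_j$ in absolute value, and likewise for $\bar\lambda$. In particular, both $\lambda$ and $\bar\lambda$ order $\mathcal D$ lexicographically.

For integer $w$ with $\|w\|_1\le3R$, let $u(w)=(w^Tv^1,\dots,w^Tv^\ell)$. Then $u(w)\in\mathcal D$ and $\lambda^Tu(w)=w^T\theta$. Finally put $W=R\sum_j\bar\lambda_j|v^j|$. The number $\log W$ is polynomial in $K$ and $\log(mR)$.

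Run (T2) on the cube $[-W,W]^m$ with tolerance $1/4$, and treat its output as one last query. Its queries $\bar y$ are answered as follows. We index vectors by $\pm1,\dots,\pm m$, with the convention $y_{-i}=-y_i$, so that $|y|=\max_iy_i$.

1. For $i\ne j$, let $u^{ij}$ be the lexicographically least $u\in\mathcal D$ with $\bar\lambda^Tu\ge\bar y_i-\bar y_j$, if there is one. It is found entry by entry, by bisection.
2. Find $y\in\mathbb R^m$ with $y_i-y_j\le\lambda^Tu^{ij}$ whenever $u^{ij}$ exists. Propose $y$ and receive $y^+$.
3. For $1\le i\le m$, let $\sigma_i=1$ if $y_i^+\ge y_i$, and $\sigma_i=-1$ otherwise. Let $F(\bar y)$ be the coordinatewise projection of $\bar y+\sigma/2$ onto the box
$$Z=\{\zeta\in[-W,W]^m:\ |\zeta-F(\bar y')|\le|\bar y-\bar y'|\text{ for all earlier queries }\bar y'\}.$$

The system in Step 2 is feasible. Around any simple cycle of indices, the numbers $\bar\lambda^Tu^{ij}$ have a nonnegative sum. By the sign property, so do the numbers $\lambda^Tu^{ij}$. Hence a shortest path computation gives $2m$ numbers $\pi_i$ with $\pi_i-\pi_j\le\lambda^Tu^{ij}$. Since $u^{ij}=u^{-j,-i}$, we may take $y_i=(\pi_i-\pi_{-i})/2$.

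The box in Step 3 is nonempty. By induction the earlier values of $F$ are nonexpansive, so the cubes that define $Z$ meet pairwise. Boxes that meet pairwise have a common point. At every stage the values given so far therefore extend to a nonexpansive map of the whole cube into itself: take $\min_{\bar y'}(F_i(\bar y')+|\bar y-\bar y'|)$ in coordinate $i$, truncated to $[-W,W]$. Consequently (T2) stops within its polynomial bound, and the last query satisfies $|F(\bar y)-\bar y|\le1/4$.

Suppose now that some $h\in\Lambda^m$ satisfies (12) for every proposal. Write $h_i=(w^i)^T\theta$ with $\|w^i\|_1\le R$ and $w^{-i}=-w^i$. Put $\bar h_i=\bar\lambda^Tu(w^i)$, so that $\bar h\in[-W,W]^m$. Let $e^1$ be the first unit vector. Since $\lambda^Tu(e^1)=1$, the sign property shows that the integer $\bar\lambda^Tu(e^1)$ is at least 1.

Consider a query $\bar y$ and a signed index $i$ with $\bar h_i-\bar y_i\ge|\bar h-\bar y|-1$. For every $j\ne i$,
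$$\bar y_i-\bar y_j\le\bar h_i-\bar h_j+1\le\bar\lambda^Tu(w^i-w^j+e^1).$$
So $u^{ij}$ exists and is lexicographically at most $u(w^i-w^j+e^1)$. Step 2 then gives $y_i-y_j\le h_i-h_j+1$. Hence $h_i-y_i\ge|h-y|-1$. By (12) we have $y_i^+>y_i$, and so $\sigma_i=1$. As this holds for all such indices $i$,
$$|\bar y+\sigma/2-\bar h|\le|\bar y-\bar h|-1/2.$$

We claim that also $|F(\bar y)-\bar h|\le|\bar y-\bar h|-1/2$. Assume this for the earlier queries, and let $Z'$ be the cube with center $\bar h$ and radius $|\bar y-\bar h|-1/2$. By the triangle inequality, $Z'$ meets each cube that defines $Z$. So it meets $Z$. The coordinatewise projection onto $Z$ of a point of $Z'$ then stays in $Z'$, which proves the claim.

Thus $|F(\bar y)-\bar y|\ge1/2$ for every query, including the last one. This contradiction proves the following.

**Proposition 6** *The search uses a number of proposals and operations polynomial in $m$, $K$ and $\log R$. Whatever answers it receives, no $h\in\Lambda^m$ satisfies (12) for all of its proposals.*

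### Strategy for Computing an Exact Optimum Solution of $P$

Let $k$ and $C$ be as in Proposition 5, and let $R$ be the least power of 2 with $R\ge k(C+2)$. Begin with $\theta=(1)$. In each *round*, run the search for $\theta$ and $R$, answering every proposal by a probe. If no probe terminates the algorithm, select a probe of least level in the round. Append the $m$ coordinates of its answer to $\theta$, and begin the next round.

Suppose that round $j$ is completed. Let $\Lambda_j$ be the set used in that round, and let $y^j$ and $\delta_j$ be the selected answer and level. If every coordinate of $y^j$ were within 1 of $\Lambda_j$, there would be an $h\in\Lambda_j^m$ with $|h-Y(\delta_j)|\le3$. Since $\delta_j$ is the least level, Proposition 4 would give (12) for every proposal of the round. This contradicts Proposition 6. So some coordinate $\tau_j$ of $y^j$ is at distance more than 1 from $\Lambda_j$.

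Suppose that $k$ rounds are completed. Apply Proposition 5 to $\tau_1,\dots,\tau_k$, and let $j$ be the last index with $\epsilon_j\ne0$. Then $\tau_j$ is a signed sum of some of $\tau_1,\dots,\tau_{j-1}$, plus a remainder of absolute value at most $k(C+1)$. Those earlier numbers and the number 1 are entries of $\theta$ in round $j$. Rounding the remainder toward zero to an integer shows that $\tau_j$ is within 1 of $\Lambda_j$, a contradiction.

Hence some probe terminates the algorithm within $k=O(d^2\log d)$ rounds, and it returns an optimum solution. Throughout, $K\le1+mk$ and $\log R=O(\log d+\log\log4\kappa)$. Proposition 6 and the cost of a probe now give our main result.

**Theorem 1** *Suppose that (1) holds with $\kappa$ known and that $P$ has an optimum solution. The deterministic strategy above finds an exact optimum solution. The number of subproblems it solves is polynomial in $d$ and $\log\log4\kappa$. The number of its evaluations of $G$ and other operations is polynomial in $d$ and $\log2\kappa$.*

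If the work between oracle calls is not counted, the linear count of [13] can be recovered without a starting point. List all admissible sets. There are at most $2^m$, and the set of constraints tight at $x^*$ has $\Delta=0$. Choose $N$ uniformly from the list and solve $\bar P(N)$. Stop if $\rho(z_N)=0$.

Otherwise put $\epsilon=\rho(z_N)/(3\kappa\mu)$, so that $\Delta(N)\ge3\epsilon$. Use Proposition 2 to find $\tilde z$ with $\|\tilde z-z^*\|\le\epsilon/\kappa$. Replacing $(z^*,\gamma^*)$ by $(\tilde z,G(\tilde z))$ in (7) estimates every $\Delta(N')$ within $\epsilon$. Delete the sets whose estimate exceeds $\epsilon$, and repeat.

Sets with $\Delta=0$ always remain, and every remaining set has $\Delta(N')\le2\epsilon<\Delta(N)$. Let $T_\nu$ be the largest expected number of subproblems for a list of at most $\nu$ sets, with $T_0=0$. A list of exactly $\nu$ sets requires at most $1+\nu^{-1}\sum_{j<\nu}T_j$ in expectation. By induction, $T_\nu\le1+\frac12+\dots+\frac1\nu$.

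**Theorem 2** *Under the assumptions of Theorem 1, a randomized method finds an exact optimum solution from at most $1+m\ln2$ subproblems in expectation. It uses $O(p^2\log(2\kappa p))$ evaluations of $G$ per subproblem, but its other work may be exponential.*

The proofs use (1) and (2), but never the fact that $G$ is a gradient. Both theorems therefore hold for any solvable variational inequality with the map $c+E^TG(Ex)$ over a polyhedron, provided that $G$ satisfies (1). The subproblem is then the system of equations $A_Nx=b_N$, $A_N^Ts=c+E^TG(Ex)$.

When $\varphi(z)=\frac12\|z\|^2$, we have $\kappa=1$ and $P$ is the convex quadratic program with matrix $Q=E^TE$. Each subproblem is then solved by linear equations as in [13], and Theorem 1 bounds their number independently of $L$. We do not know whether the dependence on $\kappa$ can be removed from Theorem 1, or whether an analogous bound holds for all convex objectives. For polynomial objectives with rational data, see [6] for what is known about approximate solutions.
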